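# Minimax Bias of Risk Estimation in Semi-supervised Learning under Covariate-shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aminian et al. (2022) bound the expected gap between the test risk of a semi-supervised algorithm and one particular empirical risk. We ask how small this gap becomes when the empirical risk is replaced by an arbitrary estimate, of arbitrary variance, that knows the algorithm and may rerun it. In the worst case over losses, algorithms and label spaces, we find exact finite-sample answers. For sub-Gaussian losses, the minimax gap equals the smallest of the three terms that their bound averages. This holds if there is no shift, or if the information budget per unlabeled point is at most that per labeled point. For losses in $[0,1]$ and no assumption on the unsupervised loss, the minimax gap is $\frac12\sqrt{1-e^{-2(I/n+\gamma)}}$, however many unlabeled points are available. Here $n$ is the number of labels, $I$ bounds the mutual information, and $\gamma$ bounds the KL divergence of the shift. Without shift, we also find the optimal rate for finite hypothesis classes. The lower bounds use large finite label sets and specially built algorithms.

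## 1 INTRODUCTION

Semi-supervised learning (SSL) uses $n$ labeled and $m$ unlabeled points. Under covariate-shift, the labeled features have one distribution, while the unlabeled and test features have another. Aminian et al. (2022) analyze this setting through an empirical risk that mixes a supervised and an unsupervised loss. They bound its expected generalization error, which is its bias as an estimate of the test risk. The bound charges for three things: the information the algorithm extracts, the shift, and the error $\epsilon$ of the unsupervised loss. It improves on the supervised rate when the shift and $\epsilon$ are negligible.

One can try to improve such a result by analyzing the same empirical risk more carefully. One can also change the empirical risk, and this second route looks promising. The labels could be used to correct the unsupervised loss, as in prediction-powered inference (Angelopoulos et al., 2023). The unlabeled points could be used to estimate importance weights. Cross-validation could remove the effect of overfitting. Indeed, without shift, a single unused labeled point gives an estimate with no bias at all.

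Examples on which the training error is badly biased do not exclude these corrections. Neither do testing lower bounds, because an estimate with large variance can exploit an arbitrarily small difference between two sampling distributions. This paper proves lower bounds that apply to every estimate and match the upper bounds with their constants.

The contributions are listed below. Each is a worst case over losses, algorithms and label spaces.

- Under the assumptions of Proposition 1 of Aminian et al. (2022), we compute the minimax bias exactly when there is no shift, or when the information budget per unlabeled point is at most that per labeled point (Theorem 1).
- Without shift, for two $\sigma$-sub-Gaussian losses and $k\ge2$ hypotheses, we show that the minimax bias has order $\sigma\sqrt{\log k/(n+m)}+\min\{\epsilon,\sigma\sqrt{\log k/n}\}$. We find its leading constant as $k\to\infty$ (Theorem 2).
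- For convex classes of loss distributions on a finite set, with no assumption on the unsupervised loss, we give a single-letter formula for the minimax bias (Theorem 3). It does not depend on $m$. For losses in $[0,1]$ we obtain a closed form and an optimal estimate (Corollary 1).

**Notations:** We write $[k]=\{1,\dots,k\}$. For a law $P$ of several variables, $P_C$ denotes a marginal and $P_{V|C}$ a conditional law. Logarithms are natural.

**Information Measures:** $D(\cdot\|\cdot)$ is the KL divergence, $D(\cdot\|\cdot|\pi)$ is the conditional divergence averaged over $\pi$, and $I(\cdot;\cdot)$ is the mutual information. The divergence between Bernoulli laws is $\mathrm{kl}(q\|p)$. A variable $Z$ is $\sigma$-sub-Gaussian if $\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\lambda^2\sigma^2/2$ for every real $\lambda$.

## 2 RELATED WORK

**Information-theoretic bounds:** Mutual information bounds originate with Russo and Zou (2020) and Xu and Raginsky (2017). Masiha et al. (2021) allow a distribution mismatch and characterize the worst gap of the training error by a rate-distortion function. Examples of tightness appear in Russo and Zou (2020) and Zhou et al. (2023). Hellström and Guedj (2024) optimize over convex comparators of the training and population losses. These results fix the training error as the statistic, whereas our lower bounds cover every function of the data.

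**Limits of risk estimation:** The closest earlier work is that of Gastpar et al. (2024). They show that, in overparameterized settings, even estimates that know the algorithm can fail with constant probability. Luo and Barber (2024) and Talwar (2026) prove limits for black-box evaluation. Wang et al. (2016) and Nachum et al. (2026) give squared-error lower bounds for adaptive data analysis and for cross-validation. Such results leave room for a noisy estimate with small bias. We bound the bias itself, under an information budget and with exact constants.

**Unlabeled data and covariate-shift:** Göpfert et al. (2019) study when unlabeled data improve minimax excess risk. Ben-David and Urner (2012) show that a shift can be hidden in the fine structure of a large domain, and we use a version of their idea. Both works concern learning. Ours concerns the evaluation of a given algorithm.

**Proof techniques:** We match two priors exactly, in the spirit of moment matching (Lepski et al., 1999). We use additive secret sharing for each authorized set (Benaloh and Leichter, 1988); Hardt and Ullman (2014) earlier placed cryptographic keys in sample points. The quotient of a likelihood ratio and a uniform variable in Appendix E is modeled on the Poisson functional representation (Li and El Gamal, 2018). The duality step in Theorem 3 is classical for linear functionals (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009). Our upper bounds use standard arguments. The new ingredient is the construction in Proposition 1.

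## 3 SSL FRAMEWORK

Fix $n\ge1$ and $m\ge0$. A **problem** consists of:

- standard Borel spaces $\mathcal X,\mathcal Y,\mathcal W$ of features, labels and hypotheses;
- a supervised loss $\ell(w,x,y)\ge0$ and an unsupervised loss $\ell_u(w,x)\ge0$;
- an algorithm $P_{W|S}$, where $S=(X^L,Y^L,X^U)$.

An **environment** is a triple $\mathsf e=(\mu^l_X,\mu^u_X,P_{Y|X})$. The labeled sample $(X^L,Y^L)$ consists of $n$ i.i.d. draws from $\mu_X^l\otimes P_{Y|X}$. Independently, $X^U$ consists of $m$ i.i.d. draws from $\mu_X^u$. The test law is $\mu_X^u\otimes P_{Y|X}$, and $L_P(w)$ is the mean of $\ell(w,X,Y)$ under it. We only consider environments with $\mathbb EL_P(W)<\infty$. The error of the unsupervised loss is
$$\Delta^{SSL}=\mathbb EL_P(W)-\mathbb E_{P_W\otimes\mu^u_X}[\ell_u(W,X)].$$

Three empirical risks are available:
$$L^{SL}=\frac1n\sum_{i}\ell(W,X_i^L,Y_i^L),\qquad L^{UL}_l=\frac1n\sum_i\ell_u(W,X_i^L),\qquad L^{UL}_u=\frac1m\sum_j\ell_u(W,X_j^U).$$
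Aminian et al. (2022) study the mixture
$$\beta L^{SL}+(1-\beta)\Big(\frac n{n+m}L_l^{UL}+\frac m{n+m}L^{UL}_u\Big),\qquad0\le\beta\le1.\tag1$$

Given a list of assumptions, we call an environment **admissible** for a problem if the pair satisfies them. A **risk estimate** is any measurable function $\hat L(W,S)$ that is integrable in every admissible environment. Its expected generalization error and the corresponding minimax value are
$$\overline{\mathrm{gen}}(\hat L,\mathsf e)=\mathbb E\big[L_P(W)-\hat L(W,S)\big],\qquad \mathrm{gen}^\star=\sup_{\text{problem}}\ \inf_{\hat L}\ \sup_{\mathsf e\text{ admissible}}\big|\overline{\mathrm{gen}}(\hat L,\mathsf e)\big|.\tag2$$
Thus $\mathrm{gen}^\star$ is the best bound that the assumptions imply for any choice of empirical risk.

**Remark 1 (Power of the estimate).** The estimate is chosen after the problem. It knows the losses, the algorithm and the constants in the assumptions. It may be negative, and it may rerun the algorithm on any inputs. Randomized estimates are covered by averaging over their randomness. The estimate cannot change the algorithm being evaluated, for example by withholding a label from it.

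## 4 THE MINIMAX EXPECTED GENERALIZATION ERROR

The first result uses the assumptions of Proposition 1 of Aminian et al. (2022), with numerical budgets for the quantities in their bound. Throughout, sub-Gaussian parameters and information budgets are positive, and $\gamma,\epsilon\ge0$.

**Theorem 1 (Proved in Appendix A).** *Let $m\ge1$. Assume that, for every $w$, the losses $\ell(w,X,Y)$ and $\ell_u(w,X)$ are $\sigma_l$- and $\sigma_u$-sub-Gaussian under the test law. Assume also*
$$I(W;X^L,Y^L)\le I_l,\qquad I(W;X^U)\le I_u,\qquad D(\mu_X^l\|\mu_X^u)\le\gamma,\qquad|\Delta^{SSL}|\le\epsilon .$$
*Put*
$$\Psi_l=\sqrt{2\sigma_l^2\Big(\frac{I_l}n+\gamma\Big)},\qquad\Psi_u(x)=\epsilon+\sqrt{2\sigma_u^2\min\Big\{\frac{I_l}n+x,\frac{I_u}m\Big\}} .$$
*Then*
$$\min\{\Psi_l,\Psi_u(0)\}\le\mathrm{gen}^\star\le\min\{\Psi_l,\Psi_u(\gamma)\}.$$
*The two sides agree if $\gamma=0$ or if $I_u/m\le I_l/n$. In the second case,*
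$$\mathrm{gen}^\star=\min\left\{\sqrt{2\sigma_l^2\Big(\frac{I_l}n+\gamma\Big)},\ \ \epsilon+\sqrt{\frac{2\sigma_u^2I_u}m}\right\}.\tag3$$

After substituting the budgets, and using $I(W;X^L)\le I_l$, the bound of Aminian et al. is a weighted average of three terms, one for each empirical risk in (1). In the exact cases of Theorem 1, the only available improvement is to replace this average by the minimum. No estimate can combine the two samples so that their errors cancel.

Their Corollary 4 treats a finite hypothesis class without shift. There the two samples share one information budget, and mixing the empirical risks does help. Let $t(I)$ be the positive root of
$$nt^2+m(t-\epsilon)_+^2=2\sigma^2I.\tag4$$
Explicitly, $t(I)=\sqrt{2\sigma^2I/n}$ if $n\epsilon^2\ge2\sigma^2I$, and otherwise
$$t(I)=\frac{m\epsilon}{n+m}+\sqrt{\frac{2\sigma^2I}{n+m}-\frac{nm\epsilon^2}{(n+m)^2}} .$$

**Theorem 2 (Proved in Appendix B).** *Let $m\ge1$. Assume that $\mu_X^l=\mu_X^u$, that $|\Delta^{SSL}|\le\epsilon$, and that both losses are $\sigma$-sub-Gaussian for every $w$.*

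1. *Under the further assumption $I(W;S)\le I$, we have $\mathrm{gen}^\star=t(I)$.*
2. *Under the further assumption $|\mathcal W|\le k$ instead, with $k\ge2$, we have*
$$c_k\,t(\log k)\le\mathrm{gen}^\star\le t(\log k).$$
*Here $c_k\ge1/50$ depends only on $k$, and $c_k=1-O(1/\sqrt{\log k})$.*

*The upper bounds are achieved by $\beta L^{SL}+(1-\beta)L^{UL}_u$ with $\beta=nt/(nt+m(t-\epsilon)_+)$, where $t=t(I)$ or $t=t(\log k)$.*

By (4), the rate for $k$ hypotheses is, up to universal constants,
$$\sigma\sqrt{\frac{\log k}{n+m}}+\min\Big\{\epsilon,\ \sigma\sqrt{\frac{\log k}n}\Big\}.\tag5$$
Aminian et al. obtain a faster rate by assuming that $\epsilon$ is negligible. Formula (5) shows that this assumption is necessary for every estimate: improving on the supervised rate requires $\epsilon=o(\sigma\sqrt{\log k/n})$. This is already true for algorithms that choose between two hypotheses.

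We next drop all assumptions on $\ell_u$ and allow other constraints on the loss distribution. Write $\bar P$ for the mean of a law $P$ on the real line.

**Theorem 3 (Proved in Appendix C).** *Let $\mathcal C$ be a closed convex set of laws on a finite set $\mathcal V\subset[0,\infty)$, containing a law of full support. Assume that the test distribution of $\ell(w,X,Y)$ lies in $\mathcal C$ for every $w$, that $I(W;X^L,Y^L)\le I$, and that $D(\mu^l_X\|\mu^u_X)\le\gamma$. Put $r=I/n+\gamma$. For every $m\ge0$,*
$$\mathrm{gen}^\star=\frac12\max\big\{\bar P-\bar P':\ P,P'\in\mathcal C,\ D(Q\|P)\le r\text{ and }D(Q\|P')\le r\text{ for some law }Q\big\}.\tag6$$
*Estimates of the form $\frac1n\sum_i\varphi(\ell(W,X_i^L,Y_i^L))$ approach this value. The lower bound holds even if $\mu_X^u$ is known exactly.*

So information and shift enter only through $I/n+\gamma$, and a transformed training loss is as good as any other estimate. For bounded losses the transformation is a shrinkage towards $1/2$.

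**Corollary 1 (Proved in Appendix D).** *Assume $\ell\in[0,1]$, $I(W;X^L,Y^L)\le I$ and $D(\mu^l_X\|\mu^u_X)\le\gamma$. Put $\rho=\sqrt{1-e^{-2(I/n+\gamma)}}$. For every $m\ge0$ we have $\mathrm{gen}^\star=\rho/2$, and this value is achieved by*
$$\hat L=\frac12+\frac{(1-\rho^2)\operatorname{artanh}\rho}{\rho}\Big(L^{SL}-\frac12\Big).$$
*When $m=0$, the value is the same for binary classification with the 0–1 loss.*

## 5 THE HARD INSTANCES

All the lower bounds come from one construction. It starts from a **seed**, which consists of:

- three laws $P_+,P_-,Q$ of a triple $(C,V,H)$ with a common finite support, such that $V$ and $C$ are independent under $P_+$ and under $P_-$;
- non-negative functions $f(C,V,H)$ and $f_u(V)$;
- a finitely supported law $P_0$ on $[0,\infty)$, used for a default hypothesis.

The variable $C$ will be common to all hypotheses, and the shift will act on it. Each other hypothesis has its own copy of $(V,H)$, with $V$ visible in the feature and $H$ hidden in the label. With maxima over $s\in\{+,-\}$, define
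$$J_c=\max_sD(Q_C\|P_{s,C}),\qquad J_u=m\max_sD(Q_V\|P_{s,V}),$$
$$J_l=n\max_s\max_{\pi\in\{Q_C,P_{s,C}\}}D(Q_{VH|C}\|P_{s,VH|C}|\pi).$$

**Proposition 1 (Proved in Appendix E).** *For every seed and every $\eta\in(0,1)$, there are a problem with finite $\mathcal Y$ and $\mathcal W$, and a family $\mathcal E$ of environments, with the following properties.*

1. *Each environment has $D(\mu_X^l\|\mu_X^u)\le J_c$ and $|\Delta^{SSL}|\le\max_s|\mathbb E_{P_s}[f-f_u]|$.*
2. *In each environment, the default hypothesis has test loss distribution $P_0$ and constant $\ell_u$. For every other $w$, the test distribution of $(\ell,\ell_u)$ is that of $(f,f_u)$ under $P_{s,C}\otimes P_{s',VH|C}$, for some signs $s,s'$.*
3. *Each environment has $I(W;X^L,Y^L)\le J_l+\eta$, $\ I(W;X^U)\le J_u+\eta$ and $I(W;S)\le J_l+J_u+\eta$.*
4. *Every estimate that is integrable throughout $\mathcal E$ satisfies*
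$$\sup_{\mathsf e\in\mathcal E}|\overline{\mathrm{gen}}(\hat L,\mathsf e)|\ge\frac{1-\eta}2\,\big|\mathbb E_{P_+}f-\mathbb E_{P_-}f\big|.$$

*If $V$ is constant, $\mu_X^u$ can be taken to be the same throughout $\mathcal E$.*

*If $C$ is constant and $k\ge2$, property 3 can be replaced by $|\mathcal W|=k$. The bound in property 4 is then multiplied by $1-(1-\omega)^{k-1}$, where*
$$\omega=\frac12\sum_z\min\{p_+(z),p_-(z)\},\qquad p_s=P_s^{\otimes n}\otimes P_{s,V}^{\otimes m}.$$

The proof builds two priors on environments, indexed by $s$. Under prior $s$, the algorithm selects a hypothesis whose true law is $P_s$ but whose observed data look like a sample from $Q$. Three steps make this possible.

First, the algorithm receives *hints* that point to such hypotheses. Random scale factors give the hints exactly the same distribution under both priors, while keeping the mutual information within budget.

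Second, the hints are secret-shared among the sample points. A sample opens the hints for itself and for no other sample, so rerunning the algorithm on modified data reveals nothing further.

Third, the shift is placed on a scale too fine for the estimate to resolve.

## 6 CONCLUSION

We determined how far the bounds of Aminian et al. (2022) can be improved by changing the risk estimate, under the assumptions of Theorems 1–3. In each exact case, a simple average of transformed losses achieves or approaches the minimax value. A better guarantee must therefore use further structure, such as stability of the algorithm or a small label set.

Our hard instances use label sets that grow with the sample size, and we make no claim about a fixed number of classes when $m>0$. Theorem 1 can also leave a gap when $\gamma>0$ and $I_u/m>I_l/n$. Finally, the results concern (1) as an estimate of the risk, and do not address its merits as a training objective.

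---

# Supplementary Material

## A Proof of Theorem 1

**Upper bound.** We recall a standard inequality (Xu and Raginsky, 2017; Masiha et al., 2021). Let $Z_1,\dots,Z_N$ be i.i.d. from $\mu$, let $\mu'$ be another law, and put $\bar Q=\frac1N\sum_iP_{W,Z_i}$. Convexity, the chain rule and $\sum_iI(W;Z_i)\le I(W;Z^N)$ give
$$D(\bar Q\|P_W\otimes\mu')\le\frac{I(W;Z^N)}N+D(\mu\|\mu').\tag7$$
If $g(w,\cdot)$ is $\sigma$-sub-Gaussian under $\mu'$ for every $w$, the Donsker–Varadhan inequality applied to $g(w,z)-\mathbb E_{\mu'}g(w,\cdot)$ gives
$$\big|\mathbb E_{\bar Q}g-\mathbb E_{P_W\otimes\mu'}g\big|\le\sqrt{2\sigma^2\Big(\frac{I(W;Z^N)}N+D(\mu\|\mu')\Big)}.\tag8$$
Hence the absolute biases of $L^{SL}$, $L_l^{UL}$ and $L_u^{UL}$ are at most
$$\Psi_l,\qquad\epsilon+\sqrt{2\sigma_u^2(I_l/n+\gamma)},\qquad\epsilon+\sqrt{2\sigma_u^2I_u/m}.$$
We use the estimate with the smallest bound.

**A family of seeds.** Let $t>0$, let $a=(a_C,a_V,a_H)$ be a non-zero vector with non-negative entries, and let $K>\|a\|^2$ be an integer. Each of $C,V,H$ is a block of $K$ signs, and all signs are independent. Under $P_\pm$, the signs in block $b$ have mean $\pm a_b/\sqrt K$. Under $Q$, they are fair. The divergence of $Q$ from $P_\pm$ on block $b$ is
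$$-\frac K2\log\Big(1-\frac{a_b^2}K\Big)\longrightarrow\frac{a_b^2}2\qquad(K\to\infty).\tag9$$
Let $\Sigma_b$ be the sum of block $b$ divided by $\sqrt K$. Define
$$f=c_0+\frac t{\|a\|^2}\sum_ba_b\Sigma_b,\qquad f_u=c_0+\sigma_u\Sigma_V,\qquad P_0=\delta_{c_0},$$
with $c_0$ large enough that both functions are non-negative.

By Hoeffding's lemma, $f$ is $(t/\|a\|)$-sub-Gaussian and $f_u$ is $\sigma_u$-sub-Gaussian under every product law of the signs. This includes all the laws in property 2 of Proposition 1. We always take $a_V=(t-\epsilon)_+/\sigma_u$, so that
$$\mathbb E_{P_\pm}f=c_0\pm t,\qquad\mathbb E_{P_\pm}[f-f_u]=\pm\min\{t,\epsilon\}.$$

**Lower bound.** Fix $0<t<\min\{\Psi_l,\Psi_u(0)\}$. Then $a_V^2/2<\min\{I_l/n,I_u/m\}$. Since $t<\Psi_l$, we can choose $a_H$ and $a_C$ so that
$$\frac{a_V^2+a_H^2}2<\frac{I_l}n,\qquad\frac{a_C^2}2<\gamma\ \text{ or }\ a_C=0,\qquad\frac t{\|a\|}\le\sigma_l .$$
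By (9), for large $K$ we have $J_l<I_l$, $J_u<I_u$ and $J_c\le\gamma$. For small $\eta$, every environment given by Proposition 1 is therefore admissible, and $\mathrm{gen}^\star\ge(1-\eta)t$. Letting $\eta\to0$ and taking the supremum over $t$ completes the proof. ∎

## B Proof of Theorem 2

**Upper bounds.** Since $I(W;S)\le\log|\mathcal W|$, it suffices to treat part 1. Put $t=t(I)$ and $u=(t-\epsilon)_+$. The two samples are independent, so $I(W;X^L,Y^L)+I(W;X^U)\le I$. By (8) and the Cauchy–Schwarz inequality, the stated estimate has absolute bias at most
$$\sqrt{2\sigma^2I}\sqrt{\frac{\beta^2}n+\frac{(1-\beta)^2}m}+(1-\beta)\epsilon=\frac{nt^2+mu^2+mu\epsilon}{nt+mu}=t .$$
Here we used (4) and $u(u+\epsilon)=ut$.

**Lower bound in part 1.** Use the seed of Appendix A with block $C$ removed, $a_V=(t-\epsilon)_+/\sigma$, and $a_V^2+a_H^2=t^2/\sigma^2$. Put
$$z^2=\frac{nt^2+m(t-\epsilon)_+^2}{\sigma^2},\qquad z>0 .$$
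Then $J_c=0$, and $J_l+J_u\to z^2/2$ by (9). This limit is less than $I$ whenever $t<t(I)$. Proposition 1 gives $\mathrm{gen}^\star\ge t$ for every such $t$.

**Lower bound in part 2.** Use the same seed with the last part of Proposition 1. The log-likelihood ratio $\log(p_+/p_-)$ is a weighted sum of independent signs. By the central limit theorem, its law under $p_\pm$ tends to $\mathcal N(\pm2z^2,4z^2)$ as $K\to\infty$. Hence $\omega\to\Phi(-z)$, where $\Phi$ is the standard normal distribution function. It follows that
$$\mathrm{gen}^\star\ge t\big(1-e^{-(k-1)\Phi(-z)}\big).$$

Put $b=\sqrt{2\log k}>1$ and $t=(1-1/b)\,t(\log k)$. Since $(cx-\epsilon)_+\le c(x-\epsilon)_+$ for $0\le c\le1$, equation (4) gives $z\le b-1$. Integrating the normal density over $[b-1,b-\frac12]$ yields
$$(k-1)\Phi(-z)\ge\frac{k-1}{2\sqrt{2\pi}}\,e^{-(b-1/2)^2/2}\ge\frac{e^{b/2}}{12}.$$
We may therefore take
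$$c_k=\Big(1-\frac1b\Big)\Big(1-\exp\big(-e^{b/2}/12\big)\Big).$$
This increases with $k$, exceeds $1/50$ at $k=2$, and equals $1-O(1/\sqrt{\log k})$. ∎

## C Proof of Theorem 3

**Upper bound.** The set $\mathcal K=\{(Q,P):P\in\mathcal C,\ D(Q\|P)\le r\}$ is convex and compact. In an admissible environment, let $Q$ be the law of the loss of $W$ at a uniformly chosen labeled point. Let $P$ be the law of its loss at an independent test point. Then $P$ is a mixture of members of $\mathcal C$, so (7) and data processing give $(Q,P)\in\mathcal K$.

The estimate defined by $\varphi:\mathcal V\to\mathbb R$ has bias $\bar P-\mathbb E_Q\varphi$. Optimizing over the addition of a constant to $\varphi$, we get
$$\inf_\varphi\max_{\mathcal K}|\bar P-\mathbb E_Q\varphi|=\frac12\inf_\varphi\max_{\mathcal K\times\mathcal K}\big[\bar P-\bar P'-\mathbb E_Q\varphi+\mathbb E_{Q'}\varphi\big].$$
The bracket is affine in $\varphi$ and affine on the compact convex set $\mathcal K\times\mathcal K$. By the minimax theorem we can exchange the infimum and the maximum. The inner infimum is then $-\infty$ unless $Q=Q'$, which gives the right side of (6).

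**Lower bound.** Let $P_0\in\mathcal C$ have full support. Take a maximizing triple $(P,P',Q)$ in (6), and mix each of its laws with $P_0$, giving $P_0$ weight $\delta\in(0,1)$. This produces laws $\pi_+,\pi_-\in\mathcal C$ and $\chi$, all of full support. By joint convexity, $D(\chi\|\pi_\pm)\le(1-\delta)r$.

Define the seed laws $P_+,P_-,Q$ by drawing $H$ from $\pi_+,\pi_-,\chi$, respectively. In each case, use an independent coin to set $C=H$ with probability $\gamma/r$, and otherwise set $C$ to a blank symbol. Let $V$ be constant, $f=H$ and $f_u=0$.

The blank has the same probability under all three laws. Therefore
$$J_c\le\frac\gamma r(1-\delta)r\le\gamma,\qquad J_l\le n\Big(1-\frac\gamma r\Big)(1-\delta)r=(1-\delta)I .$$
The loss distributions in property 2 are $P_0$ and mixtures of $\pi_+$ and $\pi_-$, so they lie in $\mathcal C$. Proposition 1 gives
$$\mathrm{gen}^\star\ge\tfrac12(1-\delta)(\bar P-\bar P'),$$
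using environments that share one $\mu_X^u$. Let $\delta\to0$. ∎

## D Proof of Corollary 1

Put $r=I/n+\gamma$. We have $\mathrm{kl}(\frac12\|\frac{1\pm\rho}2)=-\frac12\log(1-\rho^2)=r$. Theorem 3, with $\mathcal C$ the set of all laws on $\{0,1\}$, gives $\mathrm{gen}^\star\ge\rho/2$.

For the upper bound, put $q=\mathbb EL^{SL}$ and $p=\mathbb EL_P(W)$. Apply data processing to (7), with the channel that outputs a Bernoulli variable of mean $\ell$. This gives $\mathrm{kl}(q\|p)\le r$. The convex function $\mathrm{kl}$ lies above its tangent plane at $(\frac12,\frac{1+\rho}2)$, so
$$0\ge-2\operatorname{artanh}(\rho)\Big(q-\frac12\Big)+\frac{2\rho}{1-\rho^2}\Big(p-\frac{1+\rho}2\Big).$$
This rearranges to $p-\mathbb E\hat L\le\rho/2$. Replacing $(q,p)$ by $(1-q,1-p)$ gives $\mathbb E\hat L-p\le\rho/2$.

Finally, let $m=0$. In the hard instance, regard the pair $(X,Y)$ as the feature, let the binary label be $0$, and let hypothesis $w$ predict $\ell(w,X,Y)\in\{0,1\}$. The losses, the mutual information and the divergence of the shift are unchanged. ∎

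## E Proof of Proposition 1

### E.1 The ideal sample

The hypotheses are $0,1,\dots,d$, where $0$ is the default and $d$ is chosen below. Fix a sign $s$ and a vector $\theta\in\{+,-\}^d$.

A *row* consists of $C$ and conditionally independent pairs $(V_w,H_w)\sim P_{\theta_w,VH|C}$ for $w\in[d]$. A source row has $C\sim Q_C$, and a target row has $C\sim P_{s,C}$. The *ideal sample* consists of $n$ source rows and the $V$-entries of $m$ target rows.

Let $\mathbf C=(C_1,\dots,C_n)$ be the common entries of the labeled rows. Let $\zeta_w$ be the *column* of all observed entries with index $w$. Recall that $V$ is independent of $C$ under $P_\pm$. Given $\mathbf C=\mathbf c$, the columns are therefore independent, with laws
$$p^{\mathbf c}_{\theta_w}=\Big(\bigotimes_{i=1}^nP_{\theta_w,VH|C=c_i}\Big)\otimes P_{\theta_w,V}^{\otimes m}.$$
Define $q^{\mathbf c}$ in the same way from $Q$, and put $\Lambda_s(\mathbf c,z)=q^{\mathbf c}(z)/p_s^{\mathbf c}(z)$. The seed laws have a common finite support, so $1/R\le\Lambda_s\le R$ for some $R\ge1$ that does not depend on $d$.

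We also use a parameter $U\in(0,1)^d$. Under the **prior**, the $\theta_w$ are fair signs, the $U_w$ are uniform, and all are independent.

### E.2 Hints

Fix $0<\lambda\le1/(4R^2)$, and put
$$\tau=\lambda^3/d,\qquad\mathbb G=\{e^{-j\lambda}:j=0,1,\dots\}\cap[R\tau,1].$$
Define
$$\alpha_w=\frac{\tau\,\mathbf 1\{\theta_w=s\}}{U_w},\qquad\tilde G_w=\alpha_w\Lambda_s(\mathbf C,\zeta_w).$$
The *hint* $G_w$ is the largest element of $\mathbb G$ not exceeding $\tilde G_w$, or $0$ if there is none. Thus
$$e^{-\lambda}\tilde G_w\le G_w\le\tilde G_w\quad\text{whenever }2R\tau\le\tilde G_w\le1.\tag{10}$$
The hints take finitely many values. They are unchanged by permuting the labeled rows or the unlabeled rows.

Let $\phi$ equal $1$ on $[0,\lambda^2]$, equal $0$ on $[\lambda,\infty)$, and be affine in the logarithm of its argument in between. The **selection rule** uses only the hints and private randomness:

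1. Run independent trials with success probabilities $G_1,\dots,G_d$. Let $W_0$ be the index of the first success, or $0$ if there is none.
2. Draw a further Bernoulli variable $A$ with mean $\phi(\max_wG_w)$, and output $W'=AW_0$.

Note that $W'\ne0$ implies $\theta_{W'}=s$.

**Lemma 1.** *For every $\eta'>0$, one can choose $\lambda$ and $d$ so that the following hold.*

*(a) Under the prior, the joint law of the ideal sample and the hints does not depend on $s$.*

*(b) Under the prior, $\mathbb P(W'\ne0)\ge1-\eta'$.*

*(c) For every fixed $(s,\theta,U)$, the mutual informations of $W'$ with the labeled part, the unlabeled part and the whole ideal sample are at most $J_l+\eta'$, $J_u+\eta'$ and $J_l+J_u+\eta'$. This remains true if the $C_i$ are drawn from $P_{s,C}$.*

*Proof.* (a) The law of $\mathbf C$ does not depend on $s$. Given $\mathbf C=\mathbf c$, the pairs $(\zeta_w,G_w)$ are i.i.d., and $\zeta_w$ has law $\frac12(p_+^{\mathbf c}+p_-^{\mathbf c})$. For $g\in\mathbb G$ we have $\tau\Lambda_s/g\le1$, so
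$$\mathbb P(\zeta_w=z,\ G_w\ge g\mid\mathbf c)=\frac12\,p_s^{\mathbf c}(z)\,\frac{\tau\Lambda_s(\mathbf c,z)}g=\frac{\tau q^{\mathbf c}(z)}{2g}.\tag{11}$$
These quantities determine the joint law, and none depends on $s$.

(b) By (11) and a union bound,
$$\mathbb P(A=0)\le\mathbb P\big(\max_wG_w>\lambda^2\big)\le\frac{d\tau}{2\lambda^2}=\frac\lambda2 .$$
Summing (11) over the grid gives $\mathbb E[G_w|\mathbf C]\ge|\mathbb G|(1-e^{-\lambda})\tau/2$. Hence
$$\mathbb P(W_0=0)\le\exp\big(-|\mathbb G|(1-e^{-\lambda})\lambda^3/2\big).$$
For fixed $\lambda$ this tends to $0$ as $d\to\infty$, because $|\mathbb G|\to\infty$.

(c) All error terms in this part refer to $\lambda\to0$ and are uniform in $d,s,\theta,U$. We can therefore choose $\lambda$ first, and then choose $d$ as in (b).

If some $\alpha_w>2R\lambda$, then $G_w\ge\lambda$ always. In that case $W'=0$ and there is nothing to prove. So assume that $\alpha_w\le2R\lambda$ for all $w$, which also gives $\tilde G_w\le1/2$.

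Let $\xi_w$ be the labeled part, the unlabeled part or the whole of $\zeta_w$, according to the case. Put $O=(\mathbf C,\xi_1,\dots,\xi_d)$. It suffices to bound
$$I(W';O)\le I(W_0;O)+I(A;O|W_0).$$

The variable $\max_w\tilde G_w$ always lies within a factor $R$ of the constant $\max_w\alpha_w$. By (10) and $2R\tau\le\lambda^2$, the variable $\phi(\max_wG_w)$ stays in a fixed interval of length at most $(2\log R+\lambda)/\log(1/\lambda)$. Both $\mathbb P(A=1|W_0)$ and $\mathbb P(A=1|W_0,O)$ lie in this interval. Uniform continuity of the binary entropy gives $I(A;O|W_0)=o(1)$.

Given $O$, the trials are independent, with success probabilities $\bar G_w=\mathbb E[G_w|\mathbf C,\xi_w]$. Let $\nu$ be the law of the first success when the probabilities are the constants $\alpha_w$. The chain rule and the conditional independence of the columns give
$$I(W_0;O)\le\mathbb E\,D(P_{W_0|O}\|\nu)=\mathbb E\sum_w\kappa_w(\mathbf C)\,\mathbb E\big[\mathrm{kl}(\bar G_w\|\alpha_w)\,\big|\,\mathbf C\big],\tag{12}$$
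where $\kappa_w(\mathbf C)$ is the conditional probability that the first $w-1$ trials fail.

Terms with $\alpha_w=0$ vanish. If $0<\alpha_w<2R^2\tau$, then $\bar G_w\le R\alpha_w$ gives
$$\mathrm{kl}(\bar G_w\|\alpha_w)\le\frac{(\bar G_w-\alpha_w)^2}{\alpha_w(1-\alpha_w)}\le2R^2\alpha_w .$$
These terms contribute at most $4R^4d\tau=4R^4\lambda^3$ in total.

For the remaining indices, (10) always applies. Put $\bar\Lambda_w=\mathbb E[\Lambda_s(\mathbf C,\zeta_w)|\mathbf C,\xi_w]$. This is the likelihood ratio of the marginals of $q^{\mathbf C}$ and $p_s^{\mathbf C}$ on $\xi_w$, and $\bar G_w/\alpha_w\in[e^{-\lambda}\bar\Lambda_w,\bar\Lambda_w]$. Uniformly for $0\le x\le R$,
$$\mathrm{kl}(\alpha x\|\alpha)=\alpha(x\log x-x+1)+O(\alpha^2).$$
Since $\mathbb E[\bar\Lambda_w|\mathbf C]=1$, we obtain
$$\mathbb E[\mathrm{kl}(\bar G_w\|\alpha_w)|\mathbf C]\le\alpha_w\big(J(\mathbf C)+O(\lambda)\big).$$
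Here $J(\mathbf C)\in[0,\log R]$ is the divergence between those two marginals, and it does not depend on $w$.

For these indices we also have $\mathbb E[G_w|\mathbf C]\ge e^{-\lambda}\alpha_w$. Summing over them,
$$\sum_w\kappa_w(\mathbf C)\alpha_w\le e^\lambda\sum_w\mathbb P(W_0=w|\mathbf C)\le e^\lambda .$$
So (12) is at most $\mathbb EJ(\mathbf C)+O(\lambda)$. Under either law of the $C_i$, the mean $\mathbb EJ(\mathbf C)$ is at most $J_l$, $J_u$ or $J_l+J_u$ in the three cases. ∎

### E.3 Placing the hints in the data

The hints depend on the unknown $(s,\theta,U)$, so we must make them computable from the sample. Give each row an independent uniform tag in $[M]$.

- A *labeled item* is a possible row together with a tag.
- An *unlabeled item* is a possible vector $(v_w)_{w\in[d]}$ together with a tag.
- A *configuration* is a set of $n$ labeled and $m$ unlabeled items whose tags are all distinct.

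There are finitely many configurations. For fixed $(s,\theta,U)$, each has a well-defined hint vector.

Identify the set of all hint vectors with a finite cyclic group. Independently for each configuration, draw $n+m$ group elements uniformly, subject to their sum being its hint vector. Assign one of these *shares* to each item of the configuration. Any proper subset of the shares is uniform and independent of the hint vector. The resulting table of shares is drawn once and becomes part of the environment. From now on, the prior includes this draw.

A tagged row gives the data point
$$X=(\text{unlabeled item},\ \text{all its shares},\ \Xi),\qquad Y=(\text{labeled item},\ \text{all its shares},\ Z_0).$$
Here $Z_0\sim P_0$ is independent of everything else, and $\Xi\in[0,1)$ is specified in E.4. The label space is finite. The losses are
$$\ell(w,X,Y)=f(C,V_w,H_w),\qquad\ell_u(w,X)=f_u(V_w)\qquad(w\in[d]),$$
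together with $\ell(0,X,Y)=Z_0$ and $\ell_u(0,X)=\bar P_0$.

If the sample has distinct tags, the algorithm adds the shares of the sample's own configuration, recovers the hints, and applies the selection rule. Otherwise it outputs $0$. Neither the algorithm nor the losses depend on $(s,\theta,U)$ or on the table.

A sample contains all the shares of no other configuration. Indeed, shares of labeled items occur only in the $n$ observed labels. If all the shares of a configuration are observed, its labeled items must be those of the sample. Its $m$ unlabeled items have different tags from these, so they must be the $m$ unlabeled points of the sample.

Consequently, under the prior, the observed shares can be generated from the ideal sample, the tags and the sample's own hints, by a kernel that does not involve $s$. Lemma 1(a) now gives the following fact.

> **(★)** Under the prior, the joint law of the ideal sample, the tags, the observed shares, the variables $Z_0$ and the output $W$ does not depend on $s$.

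### E.4 Realizing the covariate-shift

Fix $s$, $\theta$ and a share table that can arise from some $U$. Choose a step function $F_s$ on $[0,1)$ that maps the uniform law to $P_{s,C}$. For each integer $j\ge1$, define an environment $\mathsf e_j$ as follows.

- Under $\mu^u_X$, the tag and $\Xi$ are uniform, $V_w\sim P_{\theta_w,V}$, and all of these are independent.
- Given $X$, set $C=F_s(j\Xi\bmod1)$. Draw the $H_w\sim P_{\theta_w,H|C,V}$ and $Z_0$ independently.
- The density of $\mu_X^l$ with respect to $\mu^u_X$ is $Q_C(C)/P_{s,C}(C)$. This is a function of $X$.

Shares are read from the table. The same $P_{Y|X}$ is used for the source and the target. The rows have the laws prescribed in E.1, and $D(\mu_X^l\|\mu_X^u)=D(Q_C\|P_{s,C})$.

Also define $\mathsf e_0$, which has the same $\mu_X^u$, has no shift, and draws $C\sim P_{s,C}$ independently of $X$. It serves only to ensure integrability below. Let $\mathcal E$ consist of all the $\mathsf e_j$ with $j\ge0$, over the finitely many choices of $s$, $\theta$ and the table.

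**Properties 1–3.** Property 2 and the bound on the shift hold by construction. Since $W\ne0$ implies $\theta_W=s$,
$$\Delta^{SSL}=\mathbb P(W\ne0)\,\mathbb E_{P_s}[f-f_u],\qquad\mathbb EL_P(W)=\bar P_0+\mathbb P(W\ne0)\big(\mathbb E_{P_s}f-\bar P_0\big).\tag{13}$$
This completes property 1.

Let $T$ be the indicator that the tags are distinct, so that $W=TW'$. In a fixed environment the shares are functions of the items. Given the corresponding part of the ideal sample, the tags and the variables $\Xi$ and $Z_0$ carry no further information about $W'$. Each mutual information in property 3 therefore exceeds its bound in Lemma 1(c) by at most the entropy of $T$. Since $\mathbb P(T=0)\le(n+m)^2/M$, we can take $\eta'=\eta/2$ and $M$ large. Then property 3 holds, and the prior probability $p$ of $W\ne0$ in (★) is at least $1-\eta$.

**Property 4.** Fix an estimate $\hat L$, and fix $s$, $\theta$ and the table. Let $\psi(x,\mathbf c)$ be the expectation of $\hat L$ given that the labeled points have $\Xi$-coordinates $x\in[0,1)^n$ and $\mathbf C=\mathbf c$. One conditional kernel generates the remaining variables in every $\mathsf e_j$, so $\psi$ does not depend on $j$. Integrability in $\mathsf e_0$ gives $\psi(\cdot,\mathbf c)\in L^1([0,1)^n)$ for every $\mathbf c$. For $j\ge1$,
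$$\mathbb E_{\mathsf e_j}\hat L=\sum_{\mathbf c}\int\psi(x,\mathbf c)\prod_{i=1}^n\frac{Q_C(c_i)}{P_{s,C}(c_i)}\mathbf 1\{F_s(jx_i\bmod1)=c_i\}\,dx .$$

If $h$ is bounded and $\mathbb Z^n$-periodic and $\psi\in L^1$, then $\int\psi(x)h(jx)\,dx\to\int\psi\int h$. This is immediate for uniformly continuous $\psi$, and follows in general by approximation in $L^1$. Hence
$$\lim_{j\to\infty}\mathbb E_{\mathsf e_j}\hat L=\sum_{\mathbf c}Q_C^{\otimes n}(\mathbf c)\int\psi(x,\mathbf c)\,dx .$$
The right side is the expectation of $\hat L$ when the rows form the ideal sample and all the $\Xi$-coordinates are independent uniform noise.

Now average over the prior, which is a finite average. By (★), the averaged limit is a number $L_\infty$ that does not depend on $s$. By (13), for both signs,
$$\sup_{\mathsf e\in\mathcal E}|\overline{\mathrm{gen}}(\hat L,\mathsf e)|\ge\big|\bar P_0+p(\mathbb E_{P_s}f-\bar P_0)-L_\infty\big| .$$
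The triangle inequality shows that the supremum is at least $\frac p2|\mathbb E_{P_+}f-\mathbb E_{P_-}f|$. This is property 4.

### E.5 The two variants

Suppose that $V$ is constant, and carry out the construction with $m=0$. The feature then consists only of the tag and $\Xi$, so $\mu_X^u$ is the same uniform law throughout $\mathcal E$. Any number of unlabeled points can now be added, and the algorithm ignores them. They are independent noise with a fixed law, so they can be averaged out of any estimate. All four properties continue to hold.

Suppose instead that $C$ is constant. Take $d=k-1$ and replace the hints by
$$G_w=\mathbf 1\Big\{\theta_w=s,\ \ U_w\le\frac{\min\{p_+(\zeta_w),p_-(\zeta_w)\}}{p_s(\zeta_w)}\Big\}.$$
Let $W'$ be the first $w$ with $G_w=1$, or $0$ if there is none. Under the prior,
$$\mathbb P(\zeta_w=z,\ G_w=1)=\tfrac12\min\{p_+(z),p_-(z)\}.$$
So Lemma 1(a) holds for these hints, and $\mathbb P(W'\ne0)=1-(1-\omega)^{k-1}$. The hints are again invariant under permutations of the rows within each sample. The arguments of E.3 and E.4 give properties 1 and 2, and property 4 with the stated factor. ∎
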